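# Private Randomization and Prior-Free Drawdown Control

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chassang (2018) shows that, with bounded returns and trading costs capped at a fixed share of wealth, an investor can hold her drawdowns against two reference assets to order $\sqrt N$ over $N$ periods. This paper shows that order $\log N$ is attainable with high probability, for a known horizon and any fixed number of assets, if she randomizes and returns do not respond to her draws. If nature observes her allocations with a known lag $\ell$, she can attain expected drawdowns of order $\log N+\sqrt{N/\ell}$. With two assets, a fixed fee per trade, and a relative price that can rise, fall or stay flat, this rate is optimal for every lag. In that setting and without disclosure, the paper also identifies the leading constant of minimax expected regret over a time window, up to a correction that vanishes with the size of price moves.

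KEYWORDS: prior-free asset allocation, drawdown control, fixed trading fees, mixed strategies, portfolio disclosure, adaptive regret.

## 1 Introduction

A trading rule that can be predicted can be whipsawed. Consider an investor who has moved to cash after a market decline. If she wants to avoid missing a recovery, she must buy back once prices have rebounded far enough. If prices turn down just as she does, she pays a fee and gets nothing in return. An unlucky price path repeats this many times. How much of the resulting loss is due to the fee, and how much to the fact that her trigger was predictable?

The prior-free framework of Chassang (2018) makes this question precise. An adversarial nature picks returns, and the investor minimizes her worst underperformance against reference assets over all time windows. His Proposition 3 guarantees drawdowns of order $\sqrt N$. It is notable for asking almost nothing of trading costs: a trade may cost any share of wealth up to some $\bar c<1$. This includes fixed fees, which rule out the frequent small adjustments used by standard online portfolio algorithms. The strategies he considers are pure.

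This paper lets the investor randomize, and lets nature observe her allocations after a lag of $\ell$ periods. It reaches three conclusions.

First, randomization improves the guarantee exponentially. For the same class of costs and $K$ assets, an explicit mixed strategy keeps drawdowns below $\log K+O(\log N)$ with high probability on every fixed sequence of returns. Against a lag $\ell$, the bound grows by $O(\sqrt{N/\ell})$.

Second, fixed fees raise the coefficient on $\log N$ by a computable amount. Suppose there are two assets, each trade costs $f$ in log wealth, and the log relative price moves by at most $h$ per period. Let $\mathrm{kl}$ denote binary relative entropy, and define $\kappa^*(f)>1$ by
$$\max_{0<p<1}\mathrm{kl}\big(p,\,p^{\kappa^*(f)}\big)=f .$$
Without disclosure, minimax expected regret over a window lies asymptotically between $\kappa^*(f)\log N$ and $\kappa^*(f+h^2/2)\log N$.

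Third, the improvement depends on secrecy. With two assets and a fixed fee, the minimax expected drawdown has order exactly
$$\log N+\sqrt{N/\ell},$$
uniformly in $\ell$. Chassang's rate is therefore the right one under prompt disclosure. Logarithmic drawdowns are possible if and only if the lag is at least of order $N/\log^2N$. The last two conclusions assume that the relative price can rise, fall or stay flat.

Drawdowns against reference assets are known in online learning as adaptive regret (Hazan and Seshadhri, 2009). Without trading costs, logarithmic bounds follow from the fixed-share algorithm (Herbster and Warmuth, 1998; Adamskiy et al., 2016). Singer (1998) applies such mixtures to portfolios and shows that they tolerate proportional costs. These strategies rebalance every period, so a fixed fee can cost them order $N$. The construction below borrows their device of starting a small new position at each date.

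A second literature studies learning with fixed switching costs. Randomizing so that the probability of a switch tracks the change in a target distribution is due to Kalai and Vempala (2005) and Geulen et al. (2010). Altschuler and Talwar (2018) and Sherman and Koren (2021) discuss the gap between oblivious and adaptive adversaries. The closest guarantee is that of Daniely and Mansour (2019), which yields expected regret $O(\sqrt{n\log(KN)})$ on each window of length $n$. The improvement here exploits the fact that a portfolio holding two assets benefits from a large move in either one. This is the source of rebalancing gains in Cover (1991). Neu and Zhivotovskiy (2020) obtain fast rates in a related way, from randomized use of an option to abstain, in a model without switching costs or window regret. Fees equal to a fixed share of wealth are studied under a known return process by Morton and Pliska (1995).

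Section 2 sets up the model. Section 3 states the guarantee and describes the strategy. Section 4 gives the lower bounds, and Section 5 concludes. The Appendix contains the proofs.

## 2 Framework

### 2.1 Setup

**Returns.** There are $K\ge2$ assets $i\in\{0,\dots,K-1\}$ and periods $t\in\{0,\dots,N\}$, with $N\ge2$. Returns $r_t$ belong to a finite set $M\subset(-1,\infty)^K$. Prices are $S^i_t=\prod_{s<t}(1+r^i_s)$. The largest relative move is
$$h=\max_{r\in M}\max_{i,j}\log\frac{1+r^i}{1+r^j}.$$

**Allocations.** Allocations are long-only and sum to one. The investor enters period $t$ with wealth $w_{t^-}$ and the weights $a_{t^-}$ implied by her previous holdings. The initial values are arbitrary and known. Moving to $a_t$ leaves her with wealth $w_t=[1-c(a_{t^-},a_t)]w_{t^-}$. Her net return $r_t^\alpha$ is given by
$$1+r^\alpha_t=w_{t+1^-}/w_{t^-}=(1+\langle a_t,r_t\rangle)(1-c(a_{t^-},a_t)).$$
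The only restrictions on costs are $c(a,a)=0$ and $0\le c\le\bar c$, with $\bar c\in(0,1)$. Let $f=-\log(1-\bar c)$. A *trade* occurs when $a_t\ne a_{t^-}$.

**Drawdowns.** Regret against asset $i$ over the window $[T',T]$ is
$$\mathcal R^i_{T',T}=\sum_{t=T'}^T\big[\log(1+r^i_t)-\log(1+r^\alpha_t)\big].$$
The realized drawdown $\mathcal D_N$ is the largest of these regrets over all assets and all windows, including the empty one.

### 2.2 Mixed strategies and disclosure

A mixed strategy $\alpha$ picks $a_t$ as a function of $r_0,\dots,r_{t-1}$ and a private random seed.

**Definition 1** (disclosure lag). *Nature has lag $\ell\in\{1,\dots,N+1\}$ if it picks $r_t$ as a function of the allocations $(a_s)_{s\le t-\ell}$ and an independent random seed of its own.*

The investor knows $N$ and $\ell$. When $\ell=N+1$ nothing is disclosed, and nature simply picks a sequence of returns. Shorter lags give a worst-case description of a market that can turn against positions once they are known, a concern raised by Brunnermeier and Pedersen (2005).

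**Definition 2** (minimax values). *Let*
$$\mathcal D^*(N,\ell)=\inf_\alpha\ \sup_{\text{nature with lag }\ell}\mathbb E[\mathcal D_N],\qquad \mathcal R^*(N)=\inf_\alpha\ \max_{\mathbf r\in M^{N+1}}\ \max_{i,T',T}\ \mathbb E\big[\mathcal R^i_{T',T}\big].$$

The first criterion selects the worst window after the investor's draws. The second, which is the usual one in online learning, selects it before. We have $\mathcal R^*(N)\le\mathcal D^*(N,\ell)$ for every $\ell$. For a pure strategy, both criteria reduce to the largest of Chassang's worst-case drawdowns.

### 2.3 The value of a trade

Let $\mathrm{kl}(p,q)=p\log\frac pq+(1-p)\log\frac{1-p}{1-q}$. For $\kappa\ge1$ define
$$F(\kappa)=\max_{0<p<1}\mathrm{kl}(p,p^\kappa),\qquad \psi_\kappa(\beta,y)=e^{-y/\kappa}\log(1+\beta e^y)-\log(1+\beta).$$

**Lemma 1.**

*(i) $F$ is a continuous, strictly increasing bijection from $[1,\infty)$ to $[0,\infty)$. Its inverse $\kappa^*$ satisfies $1+ef\le\kappa^*(f)\le e(f+\log2)$.*

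*(ii) For $\kappa>1$, $F(\kappa)=\max_{\beta,y>0}\psi_\kappa(\beta,y)$. If $(\beta,m)$ is a maximizer, then $\psi_\kappa(\beta,y)\ge F(\kappa)-(y-m)^2/2$ for all $y\ge m$.*

*(iii) Let $\kappa>1$, and let $X>0$ be a finitely supported random variable with $\mathbb E[X^{1/\kappa}]\le1$. Then $\mathbb E\log(1-a+aX)\le F(\kappa)$ for all $a\in[0,1]$.*

Point (iii) gives $F$ its meaning. If the relative price raised to the power $1/\kappa$ is a martingale, the expected log gain between two trades is at most $F(\kappa)$. At $\kappa=\kappa^*(f)$, this bound equals the fee.

## 3 Logarithmic Drawdowns

### 3.1 The guarantee

**Proposition 1** (randomized drawdown control). *Fix $\kappa>\kappa^*(f+h^2/2)$. There are constants $C,\eta>0$, depending only on $(\kappa,f,h)$, such that for all $K$, $N$ and $\ell$ some mixed strategy has the following properties against every nature with lag $\ell$. Let*
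$$\bar D=\kappa\log N+\log K+C\sqrt{N/\ell}.$$

*(i) For every asset and every window, $\mathbb E[\mathcal R^i_{T',T}]\le\bar D$.*

*(ii) For every $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\mathcal D_N\le\bar D+\eta^{-1}\log\frac{(N+1)^2}{\delta}.$$
*Moreover, $\mathbb E[\mathcal D_N]\le\bar D+2\eta^{-1}\log(N+1)$.*

Without disclosure, the last term of $\bar D$ is bounded. The coefficient on $\log K$ is one whatever the size of the fee.

The investor need not give up a sure guarantee. With two assets and no disclosure, she can switch to the strategy of Chassang's Proposition 3 the first time her drawdown exceeds $\sqrt N$. Her drawdown is then $O(\sqrt N)$ for every draw, and by (ii) the probability of switching is exponentially small in $\sqrt N$.

### 3.2 The strategy

The investor holds a core portfolio and follows a list of candidate baskets on paper. A new candidate starts with a value of roughly $N^{-\kappa}$ times that of the core, and she bets on it with probability roughly $1/N$. When its relative value rises by a factor $e^y$, she raises that probability by a factor $e^{y/\kappa}$. If she had already placed the bet, she takes her profit. The expected profits pay for adding the candidates to the core from time to time.

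**Gains and losses.** Take $(\beta,m)$ from Lemma 1(ii). A bet is a position worth $\beta$ times the core. Set
$$L=f+\log(1+\beta),\qquad g(y)=\log(1+\beta e^y)-L.$$
Here $L$ is the log cost of placing a bet, and $g(y)$ is the net gain from resetting it after a rise of $y$. For $y\in[m,m+h]$ and $\rho=e^{-y/\kappa}$, Lemma 1(ii) gives
$$\rho\,g(y)-(1-\rho)L=\psi_\kappa(\beta,y)-f\ge F(\kappa)-h^2/2-f>0 .$$
In particular $g(y)>0$. A first-order expansion in $\eta$, uniform on this compact interval, yields $\eta>0$ and $\zeta\in(0,1)$ such that
$$\rho\,e^{-\eta g(y)}+(1-\rho)e^{\eta L}\le1-\zeta\qquad\text{for all }y\in[m,m+h].\tag{1}$$

**Parameters.** The following constants depend only on $(\kappa,f,h)$:
$$\widehat L=f+\log2,\qquad\Lambda=2e^{m+h},\qquad\epsilon=\zeta e^{-\eta L}/4,\qquad B=e^m(\Lambda/\epsilon)^\kappa .$$
The remaining parameters also depend on $N$ and $\ell$:
$$\gamma=\frac1\Lambda\sqrt{\frac{\ell}{N+1}},\qquad p_0=\frac{\epsilon\gamma}{N+2},\qquad R=\Big\lceil\frac{2\eta\widehat L}{\zeta\gamma}\Big\rceil,\qquad x_0=\frac{(2B)^{-R}}{(N+2)^{\kappa}} .$$

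**Public bookkeeping.** A basket is a vector $b\in\mathbb R_+^K$ of share holdings. The *core* is a basket $v$, initially $(1,\dots,1)$. The relative value of $b$ is $x_t(b)=\langle b,S_t\rangle/\langle v,S_t\rangle$. Each *candidate* is a basket $b$ with a *mark* $\bar x(b)$ and a *mass* $p(b)$.

Time is divided into rounds. The first starts at date $0$ with no candidates. At each date $t$, after seeing $S_t$, the investor takes three steps.

1. *Promotion.* Go through the candidates in order of admission. If $y=\log[x_t(b)/\bar x(b)]$ is at least $m$, multiply $\bar x(b)$ by $e^y$ and $p(b)$ by $e^{y/\kappa}$.
2. *Closing.* If total mass is at least $\gamma$, or $t$ is a positive multiple of $\ell$, end the round and start a new one. In that case, remove all candidates and form their sum. If the number of rounds ended so far is a multiple of $R$, add the sum to the core (an *absorption*). Otherwise admit it as a candidate of the new round, with mark equal to its relative value and mass $\epsilon\gamma$.
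3. *Admission.* Admit the basket $b^i=x_0\langle v,S_t\rangle/(KS^i_t)$, with mark $x_0$ and mass $p_0$.

These steps depend only on returns.

**Private draws.** Let $U_0,U_1,\dots$ be independent and uniform on $[0,1]$. A round that starts at date $s$ uses $U_s$. Within the round, total mass rises from zero through admissions and promotions. The candidate whose admission or promotion first brings total mass to at least $U_s$ is *selected* for the rest of the round. The *target* basket is
$$z=v+\beta\,b/\bar x(b)\quad\text{if $b$ is selected},\qquad z=v\quad\text{if none is.}$$

**Ledger.** The investor records:

- $-L$ when a candidate is selected;
- $g(y)$ when a previously selected candidate is promoted;
- $-\widehat L$ at an absorption.

Dropping the selected candidate at the end of a round creates no entry. Let $\xi_t$ be the sum of the entries at date $t$. Let $z_t$ be the target after step 3, and $Z_t=\langle z_t,S_t\rangle$ its value.

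**Trades.** The investor tracks a number $Y_t$ of units of the target that she is sure to hold. She moves all her wealth into a multiple of $z_t$, and sets $Y_t=w_t/Z_t$, in three cases:

- $t=0$;
- an entry was recorded at date $t$;
- $w_{t^-}\ge e^fY_{t-1}Z_t$.

Otherwise she does not trade and sets $Y_t=Y_{t-1}$. Thus an abandoned bet stays in her portfolio until she trades for another reason, or until selling it covers the fee.

## 4 Limits to Drawdown Control

The lower bounds concern the following environment.

**Assumption 1.** *There are two assets, and $c(a,\widehat a)=\bar c$ whenever $a\neq\widehat a$. The set $M$ contains a move with $r^1>r^0$, a move with $r^1<r^0$, and a move with $r^1=r^0$.*

The condition on $M$ is implied by Assumption 1 of Chassang (2018).

### 4.1 The cost of fees

**Proposition 2** (leading constant). *Under Assumption 1,*
$$\kappa^*(f)\le\liminf_{N\to\infty}\frac{\mathcal R^*(N)}{\log N}\le\limsup_{N\to\infty}\frac{\mathcal R^*(N)}{\log N}\le\kappa^*(f+h^2/2).$$

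The two bounds converge to each other as price moves become small. For a fixed fee of 20 basis points, a zero safe return and risky moves of at most 2%, both lie numerically between $1.08$ and $1.09$. The frictionless coefficient of one cannot be attained under any positive fixed fee.

The lower bound uses an i.i.d. prior under which a trade does not recover its fee on average. A strategy with low regret against asset 0 must then trade rarely. However, the same prior produces many rebounds of size close to $\kappa^*(f)\log N$, and low regret against asset 1 requires responding to them.

### 4.2 The cost of disclosure

**Proposition 3** (disclosure). *Under Assumption 1, there is $\nu>0$, depending only on $(f,M)$, such that for all $N$ and $\ell$,*
$$\mathcal D^*(N,\ell)\ge\nu\sqrt{N/\ell}-1.$$

In the proof, nature slows prices down until its information catches up, and reverses every rebound that the investor has bought into. It also randomizes the timing of its moves, so that she cannot profit while her trade is still undisclosed.

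Propositions 1 to 3 and the inequality $\mathcal R^*(N)\le\mathcal D^*(N,\ell)$ together give the minimax rate.

**Corollary 1.** *Under Assumption 1, there are $C_1,C_2,N_0>0$ such that for all $N\ge N_0$ and all $\ell\in\{1,\dots,N+1\}$,*
$$C_1\big(\log N+\sqrt{N/\ell}\big)\le\mathcal D^*(N,\ell)\le C_2\big(\log N+\sqrt{N/\ell}\big).$$

**Priors and pure strategies.** Without trading costs, Chassang's Lemma 3 uses convexity to obtain a saddle point in which the investor plays a pure strategy. Under Assumption 1 this fails by a wide margin. By Proposition 3 with $\ell=1$, every pure strategy has a drawdown of at least $\nu\sqrt N-1$ on some sequence. Yet averaging Proposition 1(ii) over any prior shows that some value of the seed, and hence some pure strategy, has expected drawdown $O(\log N)$ under that prior.

## 5 Conclusion

Under fixed fees, drawdowns of order $\sqrt N$ arise because nature can predict or promptly observe the investor's trades. Private randomization reduces them to order $\log N$, and disclosure at lag $\ell$ adds a term of order $\sqrt{N/\ell}$.

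Two constants remain undetermined. Proposition 2 leaves a gap when price moves are not small, and for realized drawdowns the paper identifies only the rate. The results are also asymptotic in nature. The constant $C$ in Proposition 1 is large, and no improvement is claimed at the five-year horizon of Chassang's calibration.

## Appendix

## A Proofs

### A.1 Proofs for Section 2

**Proof of Lemma 1:** We start with (i). For $\kappa>1$ and $q=p^\kappa$,
$$\frac{\partial}{\partial\kappa}\mathrm{kl}(p,p^\kappa)=\frac{p-q}{1-q}\log\frac1p\ \in\ \Big(0,\ p\log\frac1p\Big]\subset(0,1/e].$$
Hence $0\le\mathrm{kl}(p,p^\kappa)\le(\kappa-1)p\log(1/p)$. This bound vanishes as $p$ tends to $0$ or $1$, so the maximum is attained. It follows that $F(1)=0$ and that $F$ is strictly increasing and $1/e$-Lipschitz. Taking $p=1/e$ in the inequality $\mathrm{kl}(p,q)\ge p\log(1/q)-\log2$ gives $F(\kappa)\ge\kappa/e-\log2$. This proves (i).

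For (ii), fix $y>0$ and put $p=e^{-y/\kappa}$ and $q=e^{-y}=p^\kappa$. Then $\psi_\kappa=p\log(1+\beta/q)-\log(1+\beta)$. This is maximized at $\beta=(p-q)/(1-p)>0$, where it equals $\mathrm{kl}(p,q)$. The formula for $F$ follows.

Now put $s=\beta e^y/(1+\beta e^y)$. Since $-\log(1-s)\ge s$, for $y\ge0$ we have
$$\frac{\partial^2\psi_\kappa}{\partial y^2}=e^{-y/\kappa}\Big[s(1-s)-\frac{2s}\kappa-\frac{\log(1-s)}{\kappa^2}\Big]\ge e^{-y/\kappa}\big[s(1-1/\kappa)^2-s^2\big]\ge-1 .$$
The first derivative in $y$ vanishes at $(\beta,m)$, so Taylor's formula completes the proof of (ii).

For (iii), the case $a=0$ is trivial and the case $a=1$ follows from Jensen's inequality. Otherwise let $\beta=a/(1-a)$, $x_1=\beta^{1/\kappa}$ and $\varphi(x)=\log(1+x^\kappa)$. Then
$$\log(1-a+aX)=\varphi(x_1X^{1/\kappa})-\varphi(x_1).$$
The sign of $\varphi''$ is that of $\kappa-1-x^\kappa$, so $\varphi$ is strictly convex and then concave. The ratio $\varphi(x)/x$ vanishes at $0$ and $\infty$ and is strictly increasing on the convex part. It therefore has a maximizer $x^*$ in the concave part.

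Define $\widehat\varphi(x)=x\varphi(x^*)/x^*$ for $x\le x^*$, and $\widehat\varphi=\varphi$ beyond $x^*$. This function is concave, increasing and at least $\varphi$. By Jensen's inequality,
$$\mathbb E\log(1-a+aX)\le\widehat\varphi(x_1)-\varphi(x_1).$$
If $x_1\ge x^*$, the right side is zero. Otherwise it equals $\psi_\kappa(\beta,\kappa\log(x^*/x_1))\le F(\kappa)$. □

### A.2 Proofs for Section 3

For accounting purposes, run the strategy at date $N+1$ as well. Let $V_t=\langle v,S_t\rangle$ be the value of the core at the end of date $t$.

**Lemma A.1** (the core). *For every sequence of returns:*

*(i) promotions have $y\in[m,m+h]$, and total mass never exceeds $\Lambda\gamma\le1$;*

*(ii) after step 1 and after step 3, the candidates have total relative value at most $1$;*

*(iii) for all $i$ and $s<t$, $\ \log(V_t/V_s)\ge\log(S^i_t/S^i_s)-\log(2K/x_0)$.*

**Proof:** After steps 1 and 3, each candidate has $x_t(b)<e^m\bar x(b)$. In one period, a relative value grows by a factor of at most $e^h$. This bounds $y$. At the end of a date, total mass is at most $\gamma+p_0\le2\gamma$. The next step 1 multiplies it by at most $e^{m+h}$. This proves (i).

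Promotions leave $\bar x(b)/p(b)^\kappa$ unchanged. Let $\widehat X$ be the initial mark of the candidate carried over from the previous round, or zero if there is none. Using (i) and $\sum_bp(b)^\kappa\le(\sum_bp(b))^\kappa$, the total relative value $X$ after step 1 or 3 satisfies
$$X\le e^m\Big[\widehat X\Big(\frac{\Lambda\gamma}{\epsilon\gamma}\Big)^\kappa+x_0\Big(\frac{\Lambda\gamma}{p_0}\Big)^\kappa\Big]=B\big[\widehat X+(2B)^{-R}\big].$$
By induction, $X\le(2B)^{k-R}$ in the $k$-th round since date $0$ or since the last absorption. Because $k\le R$, this proves (ii).

The sum of the core and all candidates never decreases in any coordinate. At the end of date $t$, it therefore contains the basket admitted in step 3 of date $s$. By (ii), $2V_t\ge x_0V_sS^i_t/(KS^i_s)$, which is (iii). □

**Lemma A.2** (the ledger). *Let $C_0=2f+\log(1+\beta e^m)$. For all returns, draws, assets and windows,*
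$$\mathcal R^i_{T',T}\le\log(2K/x_0)+C_0-\sum_{t=T'+1}^{T+1}\xi_t .$$

**Proof:** At a date $t\ge1$ with no entry, $z_t\le z_{t-1}$ in every coordinate. By induction, the investor's holdings after date $t$ are at least $Y_tz_t$ in every coordinate. The trading rule then gives $Y_tZ_t\le w_t\le e^fY_tZ_t$. Since $V_t\le Z_t\le(1+\beta e^m)V_t$,
$$Y_tV_t\le w_t\le e^f(1+\beta e^m)Y_tV_t.\tag{2}$$

We next show that $\log(Y_t/Y_{t-1})\ge\xi_t$ for $t\ge1$. If there is no entry, the trading rule and the bound $w_t\ge e^{-f}w_{t^-}$ give $Y_t\ge Y_{t-1}$. If there is at least one entry, then
$$\log\frac{Y_t}{Y_{t-1}}\ge-f+\log\frac{\langle z_{t-1},S_t\rangle}{\langle z_t,S_t\rangle}.$$
The last logarithm is a sum over the successive changes of the target at date $t$:

- a selection contributes $-\log(1+\beta)=f-L$;
- a promotion of the previously selected candidate contributes $\log\frac{1+\beta e^y}{1+\beta}=f+g(y)$;
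- dropping the selected candidate contributes a nonnegative amount;
- an absorption contributes at least $-\log2=f-\widehat L$, by Lemma A.1(ii).

Each entry is thus matched by a contribution that exceeds it by at least $f$. This proves the claim.

Finally,
$$\sum_{t=T'}^T\log(1+r^\alpha_t)=\log\frac{w_{T+1^-}}{w_{T'^-}}\ge\log\frac{w_{T+1}}{w_{T'}}-f.$$
Applying (2), the claim and Lemma A.1(iii) completes the proof. □

For a round that has ended, let $G$ be the sum of its selection and promotion entries. Call the round *short* if its final total mass $P$ is below $\gamma$. Define
$$\Xi=\exp\big(-\eta G+\eta\widehat L/R-\zeta\gamma\mathbf 1_{\text{short}}\big).$$

**Lemma A.3** (one round). *For fixed returns, $\mathbb E[\Xi]\le1$, where the expectation is over the round's own draw.*

**Proof:** Since total mass is at most one, at any point in the round candidate $b$ has been selected with probability $p(b)$. Let $\widetilde G$ be the sum of the round's selection and promotion entries so far, and let
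$$Q(b)=\mathbb E\big[e^{-\eta\widetilde G}\mathbf 1_{b\text{ selected}}\big].$$
Denoting by $p^{\rm in}(b)$ the mass of $b$ at admission, we claim that
$$Q(b)\le(1-\zeta)p(b)+e^{\eta L}p^{\rm in}(b).$$
At admission, $Q(b)=e^{\eta L}p^{\rm in}(b)$. Afterwards, only promotions of $b$ change $Q(b)$. A promotion that raises the mass from $\rho p'$ to $p'$ changes $Q(b)$ to
$$Q(b)e^{-\eta g(y)}+(1-\rho)p'e^{\eta L}\le p'\big[\rho e^{-\eta g(y)}+(1-\rho)e^{\eta L}\big]+e^{\eta L}p^{\rm in}(b),$$
where we used the induction hypothesis and $g(y)>0$. Inequality (1) proves the claim.

Admission masses in a round sum to at most $\epsilon\gamma+(N+2)p_0=2\epsilon\gamma$. With probability $1-P$, no candidate is selected and $G=0$. Therefore
$$\mathbb E[e^{-\eta G}]\le1-\zeta P+2\epsilon\gamma e^{\eta L}=1-\zeta P+\zeta\gamma/2 .$$
This is at most $e^{\zeta\gamma/2}$ for a short round and at most $e^{-\zeta\gamma/2}$ otherwise. Since $\eta\widehat L/R\le\zeta\gamma/2$, the lemma follows. □

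**Proof of Proposition 1:** Fix a nonempty window $[T',T]$. Let $\mathcal J$ be the set of rounds that both start and end at dates in $[T'+1,T+1]$. We use three observations.

- At most two other rounds record selection or promotion entries at these dates. Each contributes at least $-L$.
- There are at most $|\mathcal J|+1$ closings at these dates, and hence at most $|\mathcal J|/R+1$ absorptions.
- Short rounds end at multiples of $\ell$, so there are at most $(N+1)/\ell$ of them.

It follows that
$$\exp\Big(-\eta\sum_{t=T'+1}^{T+1}\xi_t\Big)\le\exp\Big(\eta(2L+\widehat L)+\zeta\gamma\frac{N+1}{\ell}\Big)\prod_{j\in\mathcal J}\Xi_j.\tag{3}$$

The product has expectation at most one. To see this, condition on nature's seed and on the draws $(U_s)_{s<k\ell}$. These determine the allocations before date $k\ell$. Because of the lag, they also determine the returns of all periods before $(k+1)\ell$, and so the public bookkeeping through date $(k+1)\ell$.

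Rounds that start before $k\ell$ end by $k\ell$, so their factors are determined. Rounds that start in $[k\ell,(k+1)\ell)$ cannot run past $(k+1)\ell$, so their dates, their returns and their membership in $\mathcal J$ are determined as well. Their factors depend on distinct draws that are independent of the conditioning variables. By Lemma A.3, the product of these factors has conditional expectation at most one. Iterating over $k$ gives $\mathbb E\prod_{j\in\mathcal J}\Xi_j\le1$.

Lemma A.2 and (3) now yield $\mathbb E\exp(\eta\max_i\mathcal R^i_{T',T})\le e^{\eta D'}$, where
$$D'=\log(2K)+\kappa\log(N+2)+R\log(2B)+C_0+2L+\widehat L+\frac{\zeta\gamma(N+1)}{\eta\ell}.$$
Both $R$ and $\gamma(N+1)/\ell$ are $O(\sqrt{N/\ell})$, and $N/\ell\ge2/3$. Hence $D'\le\bar D$ for a suitable $C$.

Jensen's inequality gives (i). There are at most $(N+1)^2$ windows, including the empty one, so $\mathbb E[e^{\eta\mathcal D_N}]\le(N+1)^2e^{\eta\bar D}$. Markov's and Jensen's inequalities give (ii). □

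### A.3 Proofs for Section 4

Let
$$y_t=\log\frac{1+r^1_t}{1+r^0_t},\qquad\omega_t=\log\frac{1+r^\alpha_t}{1+r^0_t}.$$
Under Assumption 1, nature can pick $y_t\in\{u,0,-d\}$ for some $u,d>0$. Over any window, $\mathcal R^0=-\sum\omega_t$ and $\mathcal R^1=\sum(y_t-\omega_t)$. In addition, $|\omega_t|\le h+f$.

Split the horizon into *spells*, starting at date $0$ and at each trade. Suppose the investor holds weight $a$ in asset 1 and does not trade while the log relative price changes by $y$. Before fees, she gains
$$\Phi_a(y)=\log(1-a+ae^y)$$
relative to asset 0. The function $\Phi_a$ is convex, with $\Phi_a(0)=0$ and $\Phi_a(y)\le\max\{y,0\}$.

**Proof of Proposition 2:** The upper bound follows from Proposition 1(i) with $\ell=N+1$.

For the lower bound, fix $\kappa\in(1,\kappa^*(f))$, so that $F(\kappa)<f$. Take any mixed strategy, and let $D\ge0$ be its largest expected regret over sequences, assets and windows. We show that $D\ge(\kappa-o(1))\log N$, uniformly over strategies. We may assume $D\le\kappa\log N$.

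Let $\pi$ be the prior under which the $y_t$ are i.i.d. on $\{u,-d\}$ with $\mathbb E_\pi[e^{y_t/\kappa}]=1$. By Jensen's inequality, $\mu=-\mathbb E_\pi[y_t]$ is positive. Let $\widetilde\pi$ be the i.i.d. law with one-period density $e^{y/\kappa}$ relative to $\pi$. Under $\widetilde\pi$ the mean of $y_t$ is positive, by strict convexity of $x\log x$.

*Step 1: the investor trades rarely.* Let $n$ be the number of trades. There are at most $n+1$ spells. Given the investor's seed, their endpoints are bounded stopping times, and $(S^1_t/S^0_t)^{1/\kappa}$ is a martingale under $\pi$. By optional stopping and Lemma 1(iii), each spell has an expected gain of at most $F(\kappa)$ before fees, conditional on the history at its start. Hence
$$-D\le\mathbb E\sum_{t=0}^N\omega_t\le F(\kappa)(\mathbb E[n]+1)-f\,\mathbb E[n].$$
Since $F(\kappa)<f$, this gives $\mathbb E[n]=O(\log N)$.

*Step 2: rebounds are frequent.* Put $k=\lceil\log^2N\rceil$, $A=2+2\kappa^2/\mu$ and $H=D+A$. Divide time into blocks of $2k$ periods. Call a block *good* if:

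- the log relative price falls by some $H_1\ge\mu k/2$ over the first $k$ periods;
- during the next $k$ periods, it rises at least $H$ above its level at the midpoint.

Let $H_2\in[H,H+u]$ be the rise when this first happens.

For $N$ large, the first event has $\pi$-probability at least $1/2$ by the law of large numbers. Since $H=o(k)$, the second has $\widetilde\pi$-probability at least $1/2$. Changing measure at the hitting time shows that its $\pi$-probability is at least $e^{-(H+u)/\kappa}/2$. The two events are independent, so a block is good with probability at least $e^{-(H+u)/\kappa}/4$.

*Step 3: rebounds force trades.* Fix a sequence of returns and a good block. Let $\Omega_1$ and $\Omega_2$ be the sums of $\omega_t$ over the fall and over the rise up to the hitting time. Set $\theta=H_2/H_1$. For $N$ large, $\theta\le1$ and
$$\theta D\le\frac{2(D+A+u)D}{\mu k}\le A-1 .$$
Taking expectations over the seed, the definition of $D$ gives $\mathbb E[\Omega_1]\ge-D$ and $\mathbb E[\Omega_2]\ge H_2-D\ge A$. Thus $\mathbb E[\Omega_2+\theta\Omega_1]\ge1$.

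If there is no trade in the block, convexity gives
$$\Omega_1+\Omega_2=\Phi_a\big(-(1-\theta)H_1\big)\le(1-\theta)\Phi_a(-H_1)=(1-\theta)\Omega_1 ,$$
so that $\Omega_2+\theta\Omega_1\le0$. In all cases, $\Omega_2+\theta\Omega_1\le2k(h+f)$. The investor therefore trades in the block with probability at least $1/(2k(h+f))$.

Combining the three steps,
$$\Big\lfloor\frac{N+1}{2k}\Big\rfloor\frac{e^{-(D+A+u)/\kappa}}{8k(h+f)}\le\mathbb E[n]=O(\log N).$$
Hence $D\ge\kappa(\log N-5\log\log N)-O(1)$. Letting $\kappa$ increase to $\kappa^*(f)$ completes the proof. □

**Proof of Proposition 3:** Take any mixed strategy, and let $D$ be the supremum of $\mathbb E[\mathcal D_N]$ over natures with lag $\ell$. Set
$$q=\min\Big\{1,\frac f{2u}\Big\},\qquad H=\frac{2(D+1)}q,\qquad n_u=\Big\lceil\frac{2H}u\Big\rceil,\qquad n_d=\Big\lceil\frac{n_uu}d\Big\rceil .$$
The *script* consists of $n_d$ moves $-d$ followed by $n_u$ moves $u$. All its partial sums are nonpositive. Its length $s$ is at most $C'(D+1)$, where $C'$ depends only on $(f,M)$.

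Form $J=\lfloor(N+1)/\ell\rfloor\ge N/(2\ell)$ consecutive blocks of $\ell$ periods. Call a block *active* if the investor trades in it. Nature plays as follows.

- In the last period of each block, it tosses an independent coin with probability $q$ of heads.
- On heads it plays the next move of the script, if one remains. In all other cases and periods it plays $y_t=0$.
- After each active block, it restarts the script.

This is feasible with lag $\ell$, because in the last period of a block nature has seen all allocations from earlier blocks.

*Trading is costly.* Let $n$ be the number of active blocks, and $n'$ the number of active blocks with heads. A block's coin does not affect whether that block is active, so $\mathbb E[n']=q\,\mathbb E[n]$.

A spell that starts with the last trade of a block sees that block's final move, followed by an initial segment of the script. Before fees, it gains at most $u$ if that block's coin is heads, and at most zero otherwise. Spells that start with any other trade see only zero moves. The spell before the first trade sees an initial segment of the script, so it gains at most zero. It follows that $\mathcal R^0_{0,J\ell-1}\ge fn-un'$. Taking expectations gives
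$$\mathbb E[n]\le2D/f .$$

*Not trading is costly too.* Let $E$ be the event that the entire script is played within one run of consecutive inactive blocks. On $E$, the sum of $\omega_t$ over that script is nonpositive. The regret against asset 0 during the fall and the regret against asset 1 during the rise then add up to at least $n_uu\ge2H$. Thus $\mathcal D_N\ge H$ on $E$, and Markov's inequality gives
$$\mathsf{prob}(E)\le D/H\le q/2.$$

There are at most $n+1$ maximal runs of inactive blocks. Outside $E$, each contains fewer than $s$ heads, so the total number of heads is at most $(n+1)(s-1)+n\le(n+1)s$. On $E$, it is at most $J$. The expected number of heads is $qJ$, so
$$qJ\le s(\mathbb E[n]+1)+qJ/2 .$$
Therefore $qN/(4\ell)\le C'(D+1)(2D/f+1)$. This implies $D+1\ge\nu\sqrt{N/\ell}$ for some $\nu>0$ depending only on $(f,M)$. □

## References

Adamskiy, D., W. M. Koolen, A. Chernov, and V. Vovk (2016): "A closer look at adaptive regret," *Journal of Machine Learning Research*, 17.

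Altschuler, J. and K. Talwar (2018): "Online learning over a finite action set with limited switching," *Conference on Learning Theory*, arXiv:1803.01548.

Brunnermeier, M. K. and L. H. Pedersen (2005): "Predatory trading," *Journal of Finance*, 60, 1825–1863.

Chassang, S. (2018): "Mostly prior-free asset allocation," *Journal of Risk*.

Cover, T. M. (1991): "Universal portfolios," *Mathematical Finance*, 1, 1–29.

Daniely, A. and Y. Mansour (2019): "Competitive ratio versus regret minimization: achieving the best of both worlds," *Algorithmic Learning Theory*, arXiv:1904.03602.

Geulen, S., B. Vöcking, and M. Winkler (2010): "Regret minimization for online buffering problems using the weighted majority algorithm," *Conference on Learning Theory*.

Hazan, E. and C. Seshadhri (2009): "Efficient learning algorithms for changing environments," *International Conference on Machine Learning*.

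Herbster, M. and M. K. Warmuth (1998): "Tracking the best expert," *Machine Learning*, 32, 151–178.

Kalai, A. and S. Vempala (2005): "Efficient algorithms for online decision problems," *Journal of Computer and System Sciences*, 71, 291–307.

Morton, A. J. and S. R. Pliska (1995): "Optimal portfolio management with fixed transaction costs," *Mathematical Finance*, 5, 337–356.

Neu, G. and N. Zhivotovskiy (2020): "Fast rates for online prediction with abstention," *Conference on Learning Theory*, arXiv:2001.10623.

Sherman, U. and T. Koren (2021): "Lazy OCO: Online convex optimization on a switching budget," *Conference on Learning Theory*, corrected version arXiv:2102.03803.

Singer, Y. (1998): "Switching portfolios," *Uncertainty in Artificial Intelligence*, arXiv:1301.7413.
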